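\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{property}{\bf Property}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bp}{\bm{p}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bt}{\bm{\tau}}
\begin{document}

\title{Universal Curve Matching: Compressed Coding without FEC or Spatial Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed coding approaches capacity when a low-rate code is matched to the transfer curve of the detector. We ask whether the matching can instead be left to a symbol-wise non-linearity at the transmitter, with no underlying code and no spatial coupling. It can. Uncoded pulse amplitude modulation (PAM), an i.i.d.\ Gaussian matrix and one scalar function approach the capacity of any memoryless channel under generalized approximate message passing. The function oscillates on many scales, which makes the shape of the transfer curve nearly independent of the channel.

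As a result, one design matches many channels at once. With $2^m$-PAM, a single rateless ensemble attains the fraction $m/(m+20)$ of capacity on every binary-input symmetric channel, and under state evolution no non-linearity guarantees more than $m/(m+1/400)$. A similar achievability result holds for Gaussian capacity over any bounded range of signal-to-noise ratios. We also approach the whole Gaussian multiple-access region without knowledge of the channel gains at the transmitters.
\end{abstract}
\begin{IEEEkeywords}
Compressed coding, approximate message passing, state evolution, area theorem, curve matching, universal and rateless codes.
\end{IEEEkeywords}

\section{Introduction}

We study the transmitter
\begin{equation}\label{model}
\bx=\bA\bc,\qquad z_i=f_i(x_i),\quad i=1,\dots,M,
\end{equation}
in which $\bc\in\mathbb{R}^N$ carries the message, $\bA$ is an $M\times N$ i.i.d.\ Gaussian matrix and the $z_i$ enter a memoryless channel. Write $\delta=M/N$. When $\bc$ is a forward error control (FEC) codeword and $f_i$ is the identity or a clipper, this is the compressed-coding scheme of Liang, Liang, Ma and Ping \cite{LLMP}.

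Generalized approximate message passing (GAMP) \cite{Rangan} for \eqref{model} is described by two curves. One belongs to the code and the other to the non-linearity and the channel. It is shown in \cite{LLMP} that their areas are given by the code rate and by the mutual information of the channel. Assuming that state evolution (SE) holds with an FEC decoder, capacity is then approached as $\delta\to0$ by fitting the code to the channel; see also \cite{LiuAMP}. The fit must be redone for each signal-to-noise ratio (SNR), and for this reason \cite{LLMP} turns to spatial coupling. Clipping is found to help coupled schemes and to hurt uncoupled ones \cite{LLMP,Clip}.

The area theorem of \cite{LLMP} holds for every non-linearity. This suggests the reverse design problem: \emph{can we leave $\bc$ uncoded and bend the other curve, and can one non-linearity do so for all channels at once?}

Existing capacity proofs for AMP-type decoders put structure into the code or the matrix. Sparse regression codes use power allocation tuned to the SNR \cite{RGV}, or spatial coupling \cite{BDM,RHV}. On general channels their proofs rely on coupling \cite{BDM,LXH}. The closest scheme to ours is that of Zhidkov \cite{Zhidkov}, who applied hand-tuned non-linearities to an orthogonal transform of uncoded symbols. His simulations come within about 1.5~dB of capacity at one bit per real dimension. He left open both the choice of the non-linearity and the use of larger constellations.

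For low-density parity-check (LDPC) codes, universality over binary-input memoryless symmetric (BMS) channels was first obtained by coupling \cite{KRU}. Raptor codes are not universal \cite{ES}. Recently Mergen obtained uncoupled LDPC ensembles that are universal at a fixed rate, as reported in \cite{KU}. Kudekar and Urbanke \cite{KU} showed that such ensembles need degrees exponential in the inverse gap to capacity.

We answer both parts of the question affirmatively.
\begin{itemize}
\item Let $f_i$ be a periodic map with a random gain. On a logarithmic axis, the transfer curve is then the convolution of the gain distribution with a probability law determined by the channel (Theorem~\ref{thm:conv}). A flat gain distribution removes the dependence on that law and gives the curve that uncoded PAM needs.
\item With $2^m$-PAM, one rateless ensemble attains the fraction $m/(m+20)$ of capacity on all BMS channels. Another attains the fraction $1-O(1/m)$ of Gaussian capacity at all SNRs below any given bound (Theorem~\ref{thm:rate}). The order $1/m$ is optimal for BMS channels among all non-linearities (Theorem~\ref{thm:converse}).
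\item One deterministic function, the same for all rows, approaches capacity (Theorem~\ref{thm:single}). This is exactly the model of \cite{LLMP}, with the code removed and the clipper replaced.
\item In a multiple-access channel, the construction works at every rate vector inside the region of the chosen input laws, without time sharing or rate splitting (Theorem~\ref{thm:mac}). Near-universal performance of this kind was demonstrated for coupled LDPC codes in \cite{Yedla}.
\end{itemize}

Several ingredients are borrowed. Periodic maps with geometrically spaced gains appear in analog coding \cite{CW,VC}. Dithered periodic quantization of Gaussian projections, including a multi-scale version, is due to Boufounos \cite{Bouf,BoufH}, and GAMP was applied to non-regular quantizers in \cite{KGR}. The universal LDPC degree profiles in \cite{KU} are also flat on a logarithmic axis. Our converse follows their idea of comparing an erasure-type channel with a symmetric one and bounding the largest rectangle under a transfer curve.

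In summary, neither FEC nor coupling is needed for GAMP to approach capacity universally. A relative gap $\Delta$ costs $O(1/\Delta)$ bits per symbol. The exponential price of universality is thus paid in dynamic range, while the matrix has fewer columns than there are message bits. No assumption on the accuracy of SE is used. The results concern the symbol error rate in the large system limit, and we make no finite-length claim.

\section{Compressed Coding with a Non-Linearity}

\subsection{System Model}
The entries of $\bc$ are i.i.d.\ and uniform on $q$ equally spaced points with zero mean and unit energy. The spacing $d$ satisfies $d^2=12/(q^2-1)$. The entries of $\bA$ are i.i.d.\ $\cN(0,1/N)$. The $f_i$ are i.i.d.\ copies of a random measurable function $f$, which may be deterministic. These three objects are independent. The channel has standard Borel alphabets and a density $W(y|z)$ with respect to some measure $\mathrm{d}y$. The receiver knows $\bA$, the $f_i$ and $W$.

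The rate is $R=(\log q)/\delta$. Logarithms are natural, and $G$ denotes a standard Gaussian variable independent of everything else. The limit $N\to\infty$ is always taken first, with all design parameters and the number of iterations fixed.

\subsection{GAMP-Based Decoding}
For $0<v\le1$ define
\begin{equation}\label{gphi}
g_v(p,y,f)=\frac{\partial}{\partial p}\log \E_G\,W\big(y\,|\,f(p+\sqrt v\,G)\big),
\qquad
\varphi(v)=\delta\,\E\big[g_v(\hat p,Y,f)^2\big].
\end{equation}
Here $\hat p\sim\cN(0,1-v)$, $x=\hat p+\sqrt v\,G$ and $Y\sim W(\cdot|f(x))$. Since $g_v=\E[G|\hat p,Y,f]/\sqrt v$, this is the transfer curve of \cite{LLMP}. It is non-increasing, by convexity of Fisher information.

Let $\eta_\rho(r)$ be the posterior mean of a symbol $c$ given $r=c+G/\sqrt\rho$, and let $\psi(\rho)$ be its mean squared error. Starting from $\hat\bc^1=\bm0$, $\bs^0=\bm0$ and $v^1=1$, the decoder computes
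\begin{subequations}\label{gamp}
\begin{align}
\hat\bp^t&=\bA\hat\bc^t-v^t\bs^{t-1},& s_i^t&=g_{v^t}(\hat p_i^t,y_i,f_i),\\
\br^t&=\hat\bc^t+\bA^{\mathrm T}\bs^t/\rho^t,& \hat\bc^{t+1}&=\eta_{\rho^t}(\br^t),
\end{align}
\end{subequations}
with parameters given by the SE recursion
\begin{equation}\label{se}
\rho^t=\varphi(v^t),\qquad v^{t+1}=\psi(\rho^t).
\end{equation}

\subsection{Evolution Analysis}
The following form of SE allows discontinuous non-linearities.

\begin{lemma}\label{lem:se}
Let the symbols be PAM or $\cN(0,1)$, and let all $\rho^t$ be positive. Suppose that, for each $v$, the function $g_v$ and its first two derivatives in $p$ are bounded uniformly in $(p,y,f)$. Then $\|\hat\bc^t-\bc\|^2/N\to v^t$ in probability for each $t$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:se}.
\end{IEEEproof}

Rounding $\hat\bc^t$ to the constellation therefore gives an asymptotic symbol error rate (SER) of at most $4v^t/d^2\le q^2v^t/3$. Comparison with the linear estimator gives $\psi(\rho)\le1/(1+\rho)$, that is,
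\begin{equation}\label{progress}
1/v^{t+1}\ge 1+\varphi(v^t).
\end{equation}
Thus decoding progresses as long as $v\varphi(v)\ge1$.

\subsection{Matching Two Channels}
Let $\psi^{-1}(v)$ be the length of the interval $\{\rho\ge0:\psi(\rho)\ge v\}$. The relation between mutual information and estimation error \cite{Guo} gives $\int_0^1\psi^{-1}=\int_0^\infty\psi=2\log q$.

\begin{property}\label{prop:match}
If $v^t\to0$, then $\psi^{-1}(v)\le\varphi(v)$ for all $v\in(0,1]$.
\end{property}

Indeed, otherwise $\psi(\varphi(v))\ge v$ for some $v$, and monotonicity keeps $v^t\ge v$ for all $t$.

To approach the capacities of two channels, the two normalized curves $\varphi/(2\delta C)$ must therefore nearly coincide. For linear $f$ and additive white Gaussian noise (AWGN), the normalized curve is
\[
\big[(v+1/\mathrm{snr})\log(1+\mathrm{snr})\big]^{-1}.
\]
Different SNRs give different probability densities on $[0,1]$, so no $\psi$ matches two of them. In an uncoupled scheme, universality has to come from $f$.

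\section{Multi-Scale Non-Linearities}\label{sec:multi}

\subsection{Construction}
Fix an input law $P_Z$. A \emph{shaping map} is an even function $Q$ of period one such that $Z=Q(U)$ has law $P_Z$ when $U$ is uniform on the circle $\mathbb{R}/\mathbb{Z}$. Every input law has one. With $\|u\|$ the distance from $u$ to the nearest integer and $\Phi$ the Gaussian distribution function, we use
\begin{equation}\label{shaping}
Q(u)=\mathrm{sign}(\cos2\pi u)\quad\text{and}\quad Q(u)=\Phi^{-1}(2\|u\|)
\end{equation}
for binary and Gaussian inputs, respectively. Put $C=I(Z;Y)$ and assume $0<C<\infty$. This is the capacity when $P_Z$ is optimal.

Row $i$ uses the non-linearity
\begin{equation}\label{fi}
f_i(x)=Q(\lambda_i x+u_i).
\end{equation}
The dither $u_i$ is uniform on the circle. The gain $\lambda_i$ is independent of it, is bounded away from zero and has density $\omega(\lambda)/\lambda$. Thus $\omega$ is the density of the gain on a logarithmic axis.

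For every message the channel inputs are i.i.d.\ with law $P_Z$. The rows are also i.i.d., so the scheme is rateless: random puncturing changes only $\delta$.

\subsection{Area Property}
Let $w_\tau$ be the density of $\sqrt\tau\,G$ modulo one, and let $U'=U+\sqrt\tau\,G$ modulo one. The density of $Y$ given $U'=u$ is
\[
\ell_\tau(y|u)=\int_0^1w_\tau(u-u')\,W(y|Q(u'))\dd u'.
\]
Define
\begin{equation}\label{hj}
h(\tau)=I(U;Y|U'),\qquad
j(\tau)=\iint\frac{(\partial_u\ell_\tau(y|u))^2}{\ell_\tau(y|u)}\dd u\dd y .
\end{equation}
The next lemma contains the counterpart on the circle of \cite[Theorem 3]{LLMP}.

\begin{lemma}\label{lem:area}
The function $j$ is positive and non-increasing, and
\[
h'(\tau)=\tfrac12j(\tau),\qquad h(0+)=0,\qquad C\big(1-(2\pi\tau)^{-1/2}\big)\le h(\tau)\le C.
\]
The boundedness condition of Lemma~\ref{lem:se} holds for \eqref{fi}, and also for any fixed measurable $f$ of period one.
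\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:area}.
\end{IEEEproof}

By Lemma~\ref{lem:area} there is a positive random variable $\Theta$ with $\Pr(\Theta\le\theta)=h(\theta^2)/C$. It describes the phase uncertainty at which a row releases its information.

\begin{theorem}\label{thm:conv}
For the non-linearities \eqref{fi} and every channel,
\begin{equation}\label{conv}
v\,\varphi(v)=\delta\,C\;\E\big[\omega(\Theta/\sqrt v)\big].
\end{equation}
\end{theorem}
\begin{IEEEproof}
The channel input is $Q(\lambda\hat p+u+\lambda\sqrt v\,G)$, and given $\lambda$ the phase $\lambda\hat p+u$ is uniform. Hence $\varphi(v)=\delta\,\E[\lambda^2j(\lambda^2v)]$. The substitution $\theta=\lambda\sqrt v$ gives
\[
v\varphi(v)=\delta\int_0^\infty\theta j(\theta^2)\,\omega(\theta/\sqrt v)\dd\theta .
\]
By Lemma~\ref{lem:area}, $\theta j(\theta^2)/C$ is the density of $\Theta$.
\end{IEEEproof}

\begin{remark}
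Suppose that $\omega=1/L$ on a logarithmic range of length $L$. Away from the ends, \eqref{conv} reads $v\varphi(v)\approx\delta C/L$, whatever the law of $\Theta$. By \eqref{progress}, decoding progresses if $\delta C>L$. To resolve $q$-PAM we need $L\approx\log q$, so this condition is $R<C$. The decoder finds the digits of the symbols from the most significant to the least. This resembles the decoding wave of a coupled system, but the matrix has no structure and SE is a scalar recursion.
\end{remark}

\subsection{Achievable Rate}
It remains to treat the two ends. For $\kappa\ge1$, call a channel \emph{$\kappa$-regular} if $h(\tau)\le\kappa C\sqrt\tau$ for all $\tau>0$.

\begin{lemma}\label{lem:reg}
With the maps \eqref{shaping}, every BMS channel is $20$-regular, and the AWGN channel is $66(1+\mathrm{snr})$-regular.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:reg}.
\end{IEEEproof}

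Given $\kappa$ and a target error $D\in(0,1]$, let $\omega(\lambda)=0$ for $\lambda<1/(4\kappa)$. For $\lambda\ge1/(4\kappa)$, let
\begin{equation}\label{omega}
L\,\omega(\lambda)=\mathbf 1\Big\{\lambda\le\frac2{\sqrt D}\Big\}
+\min\Big\{\frac12,\frac1\lambda\Big\}
+\min\Big\{2\kappa\lambda\sqrt D,\frac12,\frac1{\lambda\sqrt D}\Big\},
\end{equation}
where $L$ normalizes $\int\omega(\lambda)\dd\lambda/\lambda$ to one. The three terms contribute at most $\log(8\kappa/\sqrt D)$, $\frac12\log(8\kappa)+\frac12$ and $\frac12\log(8\kappa)+1$. Hence
\begin{equation}\label{Lbound}
L\le\tfrac12\log(1/D)+2\log(8\kappa)+\tfrac32 .
\end{equation}

\begin{lemma}\label{lem:flat}
On every $\kappa$-regular channel, the design \eqref{omega} gives
\[
v\varphi(v)\ge\frac{\delta C}{L}\quad(D\le v\le1),\qquad
v\varphi(v)\ge\frac{\delta C}{4L}\sqrt{\frac vD}\quad(0<v\le D).
\]
\end{lemma}
\begin{IEEEproof}
We have $\Pr(\Theta\le\theta)\le\kappa\theta$ and $\Pr(\Theta>\theta)\le0.4/\theta$. Insert $\lambda=\Theta/\sqrt v$ in \eqref{omega}. The first term, including the cutoff at $1/(4\kappa)$, has expectation at least
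\[
1-\tfrac14\sqrt v-\tfrac15\sqrt{D/v}.
\]
The event $1/(4\kappa)\le\Theta\le2$ has probability at least $1/2$, and on it $\lambda\ge1/(4\kappa)$. On this event the second term is at least $\frac12\sqrt v$, and the third is at least $\frac12\min\{\sqrt{D/v},\sqrt{v/D}\}$. For $v\ge D$ the three expectations thus add up to at least one. For $v\le D$ we keep only the third. Now apply \eqref{conv}.
\end{IEEEproof}

\begin{theorem}\label{thm:rate}
Use $q$-PAM and the design \eqref{omega} with $D=1/(25q^2)$. On every $\kappa$-regular channel with
\begin{equation}\label{ratecond}
\delta C\ge\log q+2\log\kappa+7.8,
\end{equation}
and for every $\epsilon\in(0,1)$, the asymptotic SER is at most $\epsilon$ after $O(L^2+\log(1/\epsilon))$ iterations. In particular, for $q=2^m$:
\begin{enumerate}
\item one ensemble achieves the rate $\dfrac{m}{m+20}\,C$ on every BMS channel;
\item for each $S$, one ensemble achieves the rate
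\[
\frac{m}{m+24+2\log_2(1+S)}\cdot\frac12\log(1+\mathrm{snr})
\]
on every AWGN channel with $\mathrm{snr}\le S$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Since $\log5+2\log8+3/2<7.3$, \eqref{Lbound} and \eqref{ratecond} give $\delta C\ge L+1/2$. By Lemma~\ref{lem:flat} and \eqref{progress}, $v^{t+1}\le v^t/(1+1/(2L))$ while $v^t\ge D$. As $\log(1/D)\le2L$, we reach $v^t\le D$ in $O(L^2)$ iterations.

For the last phase, compare $\eta_\rho$ with rounding. Under noise $n=G/\sqrt\rho$, the rounding error is zero if $|n|<d/2$ and is at most $2|n|$ otherwise. Hence
\[
\psi(\rho)\le4\,\E\big[n^2(2n/d)^4\big]=\frac{960}{d^4\rho^3}\le\frac{20q^4}{3\rho^3}.
\]
For $v\le D$, Lemma~\ref{lem:flat} gives $\varphi(v)\ge1/(4\sqrt{vD})$. Therefore
\[
\psi(\varphi(v))\le427q^4(vD)^{3/2}\le427q^4D^2v\le0.7v .
\]
Lemma~\ref{lem:se} and the bound $\mathrm{SER}\le q^2v^t/3$ prove the first claim. For the special cases, apply Lemma~\ref{lem:reg} with $2\log20+7.8<20\log2$ and $2\log66+7.8<24\log2$.
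\end{IEEEproof}

The guarantee is a fraction of capacity, and it remains valid as $C\to0$. For example, $k$ message bits are recovered, up to an arbitrarily small error fraction, from $k(1+20/m)\log 2/C$ outputs of any BMS channel. As usual, an outer code of rate arbitrarily close to one turns this into a vanishing block error probability.

The same maps carry analog data without quantization.

\begin{corollary}
Let $\bc$ be i.i.d.\ $\cN(0,1)$, let the channel be $\kappa$-regular, and suppose that $D=e^3(8\kappa)^4e^{-2\delta C}\le1$. With the design \eqref{omega}, GAMP reaches mean squared error at most $D$.
\end{corollary}
\begin{IEEEproof}
Here $\delta C\ge L$. By Lemma~\ref{lem:flat} and \eqref{progress}, $1/v^t$ grows by at least one per iteration until $v^t<D$.
\end{IEEEproof}

No scheme can go below Shannon's bound $e^{-2\delta C}$, so the loss is a factor independent of $\delta$. On the noiseless binary channel, this gives non-adaptive one-bit measurements with efficient reconstruction and the optimal error order $4^{-M/N}$. Exponential decay with a smaller exponent, for worst-case signals and consistent reconstruction, was shown in \cite{Bouf}.

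\subsection{The Order of the Gap}
The next result covers every binary-valued non-linearity, periodic or not.

\begin{theorem}\label{thm:converse}
Use $2^m$-PAM and any random function $f$ with values $\pm1$. Suppose that, on every BMS channel of capacity $C>0$, the recursion \eqref{se} tends to zero at the rate $(1-\Delta)C$. Then
\[
1-\Delta\le\frac{m}{m+1/400}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

Together with Theorem~\ref{thm:rate}, this shows that the best universal relative gap has order $1/m$.

\section{A Single Non-Linearity}\label{sec:single}

We now remove the random gains and dithers by letting the value of $x_i$ select its own gain. Fix a shaping map $Q$ and two input letters $z_+,z_-$. For small $\epsilon>0$, put $n=\lceil\epsilon^{-20}\rceil$, $q=\lfloor e^{n\epsilon}\rfloor$ and
\begin{equation}\label{params}
\lambda_k=\epsilon^{-6}e^{k\epsilon},\qquad
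\pi_k=\frac{1-2\epsilon}{n}+\frac{\epsilon}{k(k+1)},\qquad k=1,\dots,n.
\end{equation}
Split $[0,1/2]$ into consecutive intervals $I_0,I_1,\dots,I_n$ such that $2\int_{I_k}w_1=\pi_k$ for $k\ge1$. Then $2\int_{I_0}w_1$ lies between $\epsilon$ and $2\epsilon$. Let $f$ have period one, and for $|x|\le1/2$ set
\begin{equation}\label{chirp}
f(x)=\begin{cases}
z_\pm,&\pm x\in I_0,\\
Q(\lambda_kx),&|x|\in I_k,\ k\ge1.
\end{cases}
\end{equation}
Values at the endpoints are immaterial. This is a stepped exponential chirp. The small part $\pm I_0$ breaks the sign symmetry and starts the decoder.

\begin{theorem}\label{thm:single}
Let $W$ be any channel with $W(\cdot|z_+)\ne W(\cdot|z_-)$, and let $0<R<C<\infty$. For all sufficiently small $\epsilon$, uncoded $q$-PAM with the single function \eqref{chirp} and $\delta=(\log q)/R$ has asymptotic SER at most $\epsilon^{10}$ after finitely many GAMP iterations.

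For $x\sim\cN(0,1)$, the law of $f(x)$ is bounded by $(1+o(1))P_Z$ plus a mass of at most $2\epsilon$ on $\{z_+,z_-\}$, as $\epsilon\to0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:single}.
\end{IEEEproof}

The second statement takes care of power constraints. For AWGN, choose $z_\pm=\pm1$ and a Gaussian $P_Z$ of variance slightly below one. Then the system $\bm y=f(\bA\bc)+\bm n$ approaches Gaussian capacity with uncoded $\bc$. The function \eqref{chirp} does not depend on the SNR. The exponents in \eqref{params} are chosen for a short proof and are far from practical.

\section{A Multiuser System}\label{sec:mac}

Consider $K$ users and a channel $W(y|z_1,\dots,z_K)$. Fix independent inputs $Z_k$ with shaping maps $Q_k$. For $S\subseteq\{1,\dots,K\}$ put $C_S=I(Z_S;Y|Z_{S^c})$, and assume that these numbers are finite.

\subsection{Construction and State Evolution}
Given rates $R_k>0$ and a large $\delta$, user $k$ takes PAM with $q_k=\lceil e^{\delta R_k}\rceil$ points. All users share the matrix $\bA$. With $B=\sqrt\delta$, row $i$ draws $\xi_i$ uniformly from $[-B,\delta+2KB]$. User $k$ sends
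\begin{equation}\label{macenc}
z_{ik}=Q_k\big(e^{R_k\xi_i}(\bA\bc_k)_i+u_{ik}\big),
\end{equation}
where the dithers $u_{ik}$ are independent and uniform.

The decoder runs \eqref{gamp} for each user, with its own $v_k^t$ and $\rho_k^t$. In \eqref{gphi} we average over $K$ independent Gaussians, and user $k$ takes the derivative $g_k$ in $p_k$.

Define $\ell_{\bt}$ and $h(\bt)$ as before on the $K$-dimensional torus, with noise variance $\tau_k$ in coordinate $k$. Let $j_k(\bt)$ be the Fisher information \eqref{hj} for that coordinate. Since every $Q_k$ is even, $\ell_{\bt}(y|\cdot)$ is even in every coordinate. Hence $\E[g_kg_l]=0$ for $k\ne l$. Appendix~\ref{app:se} then gives Lemma~\ref{lem:se} for each user, with
\[
v_k^{t+1}=\psi_k(\varphi_k(\bm v^t)),\qquad
\varphi_k(\bm v)=\delta\,\E\big[e^{2R_k\xi}j_k(\bt(\xi))\big],\qquad \tau_k(\xi)=v_ke^{2R_k\xi}.
\]
Appendix~\ref{app:area} shows that $\partial h/\partial\tau_k=j_k/2$, that $j_k$ is non-increasing in every coordinate, that $h(\bt)\to0$ as $\bt\to\bm0$, and that
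\begin{equation}\label{hmac}
h(\bt)\ge C_S\Big(1-\sum_{k\in S}(2\pi\tau_k)^{-1/2}\Big)\quad\text{for every }S.
\end{equation}

\subsection{Achievable Rate Region}
\begin{theorem}\label{thm:mac}
Let $W$ be any channel with $\sum_{k\in S}R_k<C_S$ for all non-empty $S$. For all sufficiently large $\delta$, user $k$ of the scheme \eqref{macenc} has asymptotic SER at most $\frac43e^{-2R_k\sqrt\delta}$ after finitely many iterations.
\end{theorem}
\begin{IEEEproof}
Write $v_k=e^{-2R_ka_k}$, so that $a_k\ge0$ measures the progress of user $k$. Suppose that $a=\min_ka_k\le\delta+B$. One of the $K$ intervals $(a+2iB,\,a+2(i+1)B)$, $0\le i<K$, contains no $a_k$. Let $\xi^*\le\delta+2KB$ be its midpoint and put $S=\{k:a_k<\xi^*\}$. This set is non-empty.

For $\xi\le\xi^*$, let $\tilde\bt(\xi)$ agree with $\bt(\xi)$ on $S$ and with $\bt(\xi^*)$ off $S$. Then $j_k(\bt(\xi))\ge j_k(\tilde\bt(\xi))$, and so
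\begin{align*}
\frac{\delta+(2K+1)B}{\delta}\sum_{k\in S}R_kv_k\varphi_k(\bm v)
&\ge\int_{-B}^{\xi^*}\sum_{k\in S}R_k\tau_k(\xi)\,j_k(\tilde\bt(\xi))\dd\xi\\
&=h(\tilde\bt(\xi^*))-h(\tilde\bt(-B)).
\end{align*}
For $k\in S$ we have $\tilde\tau_k(\xi^*)\ge e^{2R_kB}$. For all $k$ we have $\tilde\tau_k(-B)\le e^{-2R_kB}$. By \eqref{hmac}, the right side is at least $C_S-o(1)$ as $\delta\to\infty$, uniformly in $\bm v$. For large $\delta$ it follows that $v_k\varphi_k(\bm v)\ge1$ for some $k\in S$.

The recursion is monotone and starts from $v_k^1=1$, so every $1/v_k^t$ is non-decreasing. By \eqref{progress}, each iteration with $a\le\delta+B$ adds at least one to some $1/v_k$ that is at most $e^{2R_k(\delta+2KB)}$. This can happen only finitely often. Afterwards $v_k\le e^{-2R_k(\delta+B)}$ for all $k$, and $q_k^2v_k/3\le\frac43e^{-2R_kB}$.
\end{IEEEproof}

The encoders depend only on the rates, the input laws and $\delta$. With Gaussian inputs, Theorem~\ref{thm:mac} covers the interior of the Gaussian multiple-access capacity region for arbitrary channel gains.

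\section{Conclusions}
The curve matching required by compressed coding can be done by the non-linearity alone. Spreading its oscillations evenly over logarithmic scales leaves the mutual information as the only feature of the channel that matters, up to end effects. Uncoded PAM then approaches capacity under GAMP, ratelessly and for several users, and over BMS channels the universal gap has the optimal order $1/m$. The best constant in this gap, the required block length and the use of fast transforms in place of $\bA$ remain open.

\appendices

\section{Proof of Lemma~\ref{lem:se}}\label{app:se}
We treat $K\ge1$ users, assuming $\E[g_kg_l]=0$ for $k\ne l$. Vectors become matrices with $K$ columns, and functions act on rows. Let the $\zeta_i$ be i.i.d.\ uniform on $[0,1]$ and independent of $(\bA,\bc)$.

We use the following case of \cite[Theorem 1]{TV}, which builds on \cite{JM}, rescaled to our normalization. Let $\Gamma_t(p,x,\zeta)$ and $F_t(e)$ be $\mathbb{R}^K$-valued, Lipschitz and continuously differentiable. Let $F_t$ be non-constant, and let $\Gamma_t$ be non-constant in $(p,x)$ for a set of $\zeta$ of positive measure. From $\hat\bc^1=\bm0$ and $\bs^0=\bm0$, iterate
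\begin{equation}\label{general}
\begin{aligned}
\hat\bp^t&=\bA\hat\bc^t-\bs^{t-1}\langle F_{t-1}'\rangle^{\mathrm T},&
\bs^t&=\Gamma_t(\hat\bp^t,\bx,\bm\zeta),\\
\bm e^t&=\bA^{\mathrm T}\bs^t-\delta\,\hat\bc^t\langle\partial_p\Gamma_t\rangle^{\mathrm T},&
\hat\bc^{t+1}&=F_t(\bm e^t),
\end{aligned}
\end{equation}
where $\langle\cdot\rangle$ averages a Jacobian over the rows. Then the empirical laws of the rows of $(\hat\bp^t,\bx,\bm\zeta)$ and $(\bm e^t,\bc)$ converge almost surely, in quadratic Wasserstein distance, to the laws of
\[
(P_t,X,\zeta)\quad\text{and}\quad(H_tc+\cN(0,T_t),\,c),
\]
provided that $T_1$ is positive definite. Here $(P_t,X)$ is centered Gaussian, independent of $\zeta$, with the limiting second moments of the rows of $(\hat\bc^t,\bc)$, and
\[
H_t=\delta\,\E[\partial_x\Gamma_t(P_t,X,\zeta)],\qquad T_t=\delta\,\E[\Gamma_t\Gamma_t^{\mathrm T}].
\]
Gaussian integration by parts gives the derivative-free form
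\begin{equation}\label{stein}
H_t=\delta\,\E\big[\Gamma_t\,(X-\E[X|P_t])^{\mathrm T}\big]\,\mathrm{Cov}(X|P_t)^{-1}.
\end{equation}

\emph{Parameters.} Realize $f_i$ as a measurable function of $\zeta_i$, and $y_i$ as one of $(x_i,\zeta_i)$. Put $\Gamma_t(p,x,\zeta)=g_{v^t}(p,y,f)$ and, coordinate-wise, $F_t(e)=\eta_{\rho^t}(e/\rho^t)$. The function $F_t$ is smooth and Lipschitz.

Compute the parameters with \eqref{stein}. Suppose that $P_t\sim\cN(0,I-V)$ and $X|P_t\sim\cN(P_t,V)$ with $V=\mathrm{diag}(v^t)$, as holds for $t=1$. Then $g=V^{-1}\E[X-P_t|P_t,Y,f]$, so $H_t=T_t=\mathrm{diag}(\rho^t)$. Since $g$ is a score function, $\delta\,\E[\partial_pg]=-\mathrm{diag}(\rho^t)$. The posterior mean satisfies, in each coordinate,
\[
\E F_t=0,\qquad \E[cF_t]=\E F_t^2=1-v^{t+1},\qquad \E F_t'=v^{t+1}.
\]
Its coordinates are independent. This closes the induction and yields the coefficients in \eqref{gamp}.

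\emph{Smoothing.} The cited theorem does not apply directly, because $\Gamma_t$ is only measurable in $(x,\zeta)$. Extend it by zero for $\zeta\notin[0,1]$ and convolve in $(x,\zeta)$ with a Gaussian of variance $\epsilon$. The result $\Gamma_t^\epsilon$ is Lipschitz and continuously differentiable, with the same bounds on its derivatives in $p$. For almost every $(x,\zeta)$, both $\Gamma_t^\epsilon\to\Gamma_t$ and $\partial_p\Gamma_t^\epsilon\to\partial_p\Gamma_t$ locally uniformly in $p$. This follows from Lebesgue differentiation at rational $p$ and equicontinuity.

We have $P_1=0$, and for $t\ge2$ the covariance of $(P_t,X)$ above is non-singular. By \eqref{stein}, dominated convergence and induction, the SE parameters and limiting Jacobian averages of the smoothed iteration tend to those computed above as $\epsilon\to0$. In particular, the non-degeneracy conditions hold for small $\epsilon$.

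\emph{Comparison.} Run \eqref{gamp} and the smoothed version of \eqref{general} on the same data, and measure distances in Frobenius norm divided by $\sqrt N$. With probability tending to one, $\|\bA\|\le2+\sqrt\delta$. Also, $F_t$ is Lipschitz and $\Gamma_t$ is uniformly Lipschitz in $p$. Each new distance is thus at most a constant times the sum of the earlier distances, the differences in the coefficients, and the square root of
\[
\frac1M\sum_{i=1}^M\big|(\Gamma_t-\Gamma_t^\epsilon)(\hat p_i^{t,\epsilon},x_i,\zeta_i)\big|^2 .
\]
Rows with $|\hat p_i^{t,\epsilon}|>p_0$ contribute $O(p_0^{-2})$ to this average. For the other rows, bound the summand by its supremum over $|p|\le p_0$. Given $\bc$, the pairs $(x_i,\zeta_i)$ are i.i.d., and their law tends to that of $(X,\zeta)$ in total variation. The average of the suprema therefore converges in probability to a number that vanishes with $\epsilon$. Letting $N\to\infty$, then $\epsilon\to0$, then $p_0\to\infty$ proves the lemma by induction on $t$.

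\section{Proof of Lemma~\ref{lem:area}}\label{app:area}
We work on the $K$-dimensional torus, where the kernel is a product of the positive smooth functions
\begin{equation}\label{theta}
w_\tau(u)=1+2\sum_{l\ge1}e^{-2\pi^2l^2\tau}\cos2\pi lu .
\end{equation}

\emph{Boundedness.} For every $y$ with positive finite output density,
\[
|\partial_{u_k}^r\ell_{\bt}|/\ell_{\bt}\le\max|w_{\tau_k}^{(r)}|/\min w_{\tau_k},
\]
and mixed derivatives obey the product of such bounds. For $r\ge1$ the bound is continuous in $\tau_k>0$ and decays exponentially as $\tau_k\to\infty$. A derivative in $p_k$ contributes a factor $\lambda$, while $\tau_k=\lambda^2v_k$. So $g$ and its derivatives are uniformly bounded when $\lambda$ is bounded away from zero. On the null set of other $y$ we put $g=0$. A fixed periodic $f$ is the case $\lambda=1$ with $f$ in place of $Q$.

\emph{Derivative.} Let $\bar\ell$ be the density of $Y$. Since $U'\to U\to Y$ is a Markov chain,
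\[
h(\bt)=I(U;Y)-I(U';Y),\qquad I(U';Y)=\iint\ell_{\bt}\log(\ell_{\bt}/\bar\ell)\dd u\dd y .
\]
The ratio $\ell_{\bt}/\bar\ell$ is bounded above and away from zero, with bounded derivatives, locally uniformly in $\bt$. We may thus differentiate under the integral. The heat equation $\partial_{\tau_k}\ell=\frac12\partial_{u_k}^2\ell$ and an integration by parts give $\partial h/\partial\tau_k=j_k/2$.

The function $(a,b)\mapsto a^2/b$ is convex, so further convolution cannot increase $j_k$. No Fourier coefficient in \eqref{theta} vanishes, so $j_k>0$ whenever $C_{\{k\}}>0$.

\emph{Limits.} As $\bt\to\bm0$, we have $\ell_{\bt}(y|u)\to W(y|Q(u))$ in $L^1$. Lower semicontinuity of mutual information then gives $h(\bt)\to0$.

Comparing the sum in \eqref{theta} with an integral gives $w_{\tau_k}\ge1-\alpha_k$, where $\alpha_k=(2\pi\tau_k)^{-1/2}$. Put $\alpha=\sum_{k\in S}\alpha_k$, and assume $\alpha<1$, since otherwise \eqref{hmac} is trivial. The noise in the coordinates $S$ is a mixture that is uniform with probability $1-\alpha$. Revealing the mixture component shows that $I(U'_S;Y|U_{S^c})\le\alpha C_S$. Hence
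\[
I(U';Y)\le I(U_{S^c};Y)+\alpha C_S=I(U;Y)-(1-\alpha)C_S .
\]
This is \eqref{hmac}. For $K=1$ it is the lower bound in the lemma, and $h\le I(U;Y)=C$ is the upper bound.

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
\subsection{BMS Channels}
A BMS channel is a binary symmetric channel with crossover probability $(1-\beta)/2$, where $\beta\in[0,1]$ is random and revealed. Pinsker's inequality gives $C\ge\E\beta^2/2$. With $\mu(u)=\E[Z|U'=u]$,
\[
j(\tau)=\E_\beta\int\frac{\beta^2\mu'^2}{1-\beta^2\mu^2}\dd u\le2C\int\frac{\mu'^2}{1-\mu^2}\dd u .
\]
The last integral is $j(\tau)$ for the noiseless channel. Integrating in $\tau$ gives $h(\tau)\le2C\,H(Z|U')$.

The distance $r$ from $U'$ to the nearest jump of $Q$ is uniform on $[0,1/4]$. Given $U'$, the event $Z\ne Q(U')$ has probability at most $e^{-r^2/(2\tau)}$. The binary entropy of a probability $p$ is at most $2\sqrt p\log2$. Therefore
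\[
H(Z|U')\le8\log2\int_0^\infty e^{-r^2/(4\tau)}\dd r=8\sqrt{\pi\tau}\log2\le10\sqrt\tau .
\]

\subsection{The AWGN Channel}
The function $\Phi'(\Phi^{-1}(t))$ is concave, so it is at least $\sqrt{2/\pi}\min\{t,1-t\}$. Hence $(\Phi^{-1})'(t)\le\sqrt{\pi/2}\,(1/t+1/(1-t))$. Since $1-2\|u\|=2\|u-\frac12\|$, this gives
\[
(Q(u+a)-Q(u))^2\le\pi\log^2\frac{\|u+a\|}{\|u\|}+\pi\log^2\frac{\|u+a-\frac12\|}{\|u-\frac12\|}.
\]
Each squared logarithm has integral over the circle at most
\[
4\int_0^\infty\log^2(1+|a|/r)\dd r=4\pi^2|a|/3 .
\]
Taking $a=\sqrt\tau\,G$, we obtain
\[
\E\,\mathrm{Var}(Z|U')\le\E(Q(U')-Q(U))^2\le\frac{8\pi^3}3\sqrt{\frac{2\tau}\pi}\le66\sqrt\tau .
\]
Finally, $h(\tau)\le\frac12\,\mathrm{snr}\cdot\E\,\mathrm{Var}(Z|U')$ and $C\ge\frac12\,\mathrm{snr}/(1+\mathrm{snr})$.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Let $\mu_v(p)=\E_Gf(p+\sqrt v\,G)$. Below, $\mu$ and $\mu'$ denote $\mu_v$ and its derivative in $p$, evaluated at $\hat p\sim\cN(0,1-v)$. Expectations include $f$. Put
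\[
a(v)=\frac1{2\log2}\,\E\frac{\mu'^2}{1-\mu^2},\qquad b(v)=\E\mu'^2,\qquad \chi(v)=\E[\mu^2(1-\mu^2)],
\]
with $0/0=0$.

Realize $\hat p$ as a Brownian motion at time $1-v$. Then $\mu$ is a bounded martingale with diffusion coefficient $\mu'$, and it tends to $\pm1$ as $v\to0$. For every polynomial $F$, It\^o's formula gives
\begin{equation}\label{ito}
-\frac{\mathrm d}{\mathrm dv}\E F(\mu)=\frac12\E\big[F''(\mu)\mu'^2\big].
\end{equation}
The process $\mu'$ is also a martingale for $v>0$, so $b$ is non-increasing. The weights $\gamma_l=1/(2l(2l-1)\log2)$, $l\ge1$, sum to one. Applying \eqref{ito} to $\mu^{2l}$ and summing gives
\begin{equation}\label{AB}
\int_0^va=\sum_{l\ge1}\gamma_l\,\E[1-\mu^{2l}]\le1,\qquad \int_0^vb=\E[1-\mu^2].
\end{equation}

\emph{The two channels.} On the noiseless channel, $\varphi=2\delta Ca$. On the binary symmetric channel with crossover probability $(1-\beta)/2$,
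\[
\varphi=\delta\,\E\frac{\beta^2\mu'^2}{1-\beta^2\mu^2}\le\frac{2\delta Cb}{1-\beta^2}.
\]
In both cases $\delta C=\log q/(1-\Delta)$. Property~\ref{prop:match} and the limit $\beta\to0$ give
\begin{equation}\label{minab}
\psi^{-1}(v)\le\frac{2\log q}{1-\Delta}\min\{a(v),b(v)\}.
\end{equation}
Integration yields $\int_0^1\min\{a,b\}\ge1-\Delta$. Since $\int_0^1a\le1$, it follows that $\int_0^v(a-b)\le\Delta$ for all $v$. On the other hand, \eqref{AB} gives
\[
\int_0^v(a-b)=\sum_{l\ge2}\gamma_l\,\E[\mu^2-\mu^{2l}]\ge(1-\gamma_1)\chi(v).
\]
Hence $0\le\chi(v)\le3.6\Delta$ for all $v$.

\emph{The rectangle bound.} We have $\sqrt v\,\mu_v'(p)=\mathrm{Cov}(G,f(p+\sqrt v\,G))$, so $\mu'^2\le(1-\mu^2)/v$. With $F(\mu)=\mu^2(1-\mu^2)$, \eqref{ito} gives
\[
b(v)=-\chi'(v)+6\,\E[\mu^2\mu'^2]\le-\chi'(v)+6\chi(v)/v .
\]
Integrate over $[v/2,v]$ and use the monotonicity of $b$:
\begin{equation}\label{rect}
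v\,b(v)\le2\cdot3.6\Delta\,(1+6\log2)\le38\Delta .
\end{equation}

\emph{The PAM curve.} For a uniform $\pm1$ symbol, the minimum mean squared error at SNR $\rho$ is at least $1-\rho$. This is because its derivative is minus the expected squared posterior variance \cite{Guo}. Revealing $|c|$ thus gives
\[
\psi(\rho)\ge\E[c^2(1-\rho c^2)]\ge1-9\rho/5 .
\]
So $\psi^{-1}(1/2)\ge5/18$. At $v=1/2$, \eqref{minab} and \eqref{rect} now give
\[
\frac5{36}\le76\,m\log2\cdot\frac{\Delta}{1-\Delta}.
\]
Hence $\Delta/(1-\Delta)\ge1/(400m)$, which is the claim.

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
All asymptotic notation refers to $\epsilon\to0$ with $W$, $Q$ and $R$ fixed. Note that $\delta=(1+o(1))n\epsilon/R$ has order $\epsilon^{-19}$, and that $1/2\le w_1\le2$.

\subsection{The First Iteration}
Choose an output set $\mathcal Y$ whose probabilities $\beta_\pm$ under the inputs $z_\pm$ differ. Write $I_0=[0,a)$, where $a$ has order $\epsilon$. Outside the translates of $\pm I_0$ the function $f$ is even. For $x\sim\cN(0,1)$, direct integration over these translates gives
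\[
\E\big[x\,\mathbf1\{Y\in\mathcal Y\}\big]=(\beta_+-\beta_-)\big(w_1(0)-w_1(a)\big).
\]
By \eqref{theta}, $w_1(0)-w_1(a)\ge2e^{-2\pi^2}(1-\cos2\pi a)$, which has order $\epsilon^2$. The Cauchy--Schwarz inequality then gives
\[
\varphi(1)=\delta\,\E\big[\E[x|Y]^2\big]=\Omega(\epsilon^{-15}).
\]
After one iteration, therefore, $v=O(\epsilon^{15})\le(\epsilon/\lambda_1)^2$.

\subsection{Later Iterations}
Let $\sigma=\sqrt v$. We show that
\begin{equation}\label{target}
v\varphi(v)\ge C/R-o(1)\quad\text{uniformly for}\quad\frac1{\epsilon\lambda_n}\le\sigma\le\frac{\epsilon}{\lambda_1}.
\end{equation}
Define
\[
J_f(p,\sigma)=1-\E(G-\E[G|Y])^2\ge0,\qquad Y\sim W(\cdot|f(p+\sigma G)),
\]
and define $J_Q$ in the same way. Then
\[
v\varphi(v)=\delta\int_{-1/2}^{1/2}J_f(p,\sigma)\,w_{1-v}(p)\dd p,\qquad
\int_0^1J_Q(u,\theta)\dd u=\theta^2j(\theta^2).
\]

Suppose that $p$ lies in $I_k$ or $-I_k$, at distance more than $\sigma/\epsilon$ from the endpoints. Then $f(p+\sigma G)=Q(\lambda_kp+\lambda_k\sigma G)$ whenever $|G|\le1/\epsilon$. To estimate $G$, use the optimal estimator for the model with $Q$, clipped to $[-1/\epsilon,1/\epsilon]$. Clipping does not increase the error when $|G|\le1/\epsilon$, and otherwise the squared error is at most $4G^2$. Thus
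\begin{equation}\label{local}
J_f(p,\sigma)\ge J_Q(\lambda_kp,\lambda_k\sigma)-\alpha,\qquad \alpha=4\,\E\big[G^2\,\mathbf1\{|G|>1/\epsilon\}\big].
\end{equation}

Put $\tau_k=\lambda_k^2v$, and call $k$ \emph{active} if $\epsilon^2\le\tau_k\le\epsilon^{-2}$. From $e^{k\epsilon}\ge(k\epsilon)^2/2$ and \eqref{params},
\begin{equation}\label{periods}
\lambda_k|I_k|\ge\lambda_k\pi_k/4\ge\epsilon^{-3}/16\quad\text{for all }k\ge1.
\end{equation}
For active $k$, both $\sigma/\epsilon\le\epsilon^{-2}/\lambda_k$ and the period $1/\lambda_k$ are therefore $O(\epsilon)|I_k|$. All but an $O(\epsilon)$ fraction of $\pm I_k$ consists of whole periods on which \eqref{local} holds.

Since $v\to0$ and $\max_k|I_k|\to0$, we have $w_{1-v}=(1+o(1))\pi_k/(2|I_k|)$ on $\pm I_k$, uniformly in $k$. Using $J_f\ge0$ and $\pi_k\ge(1-2\epsilon)/n$, we obtain
\begin{equation}\label{sumactive}
v\varphi(v)\ge(1-o(1))\,\frac\delta n\sum_{k\ \mathrm{active}}\big(\tau_kj(\tau_k)-\alpha\big).
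\end{equation}

In the range \eqref{target} we have $\tau_1\le\epsilon^2$ and $\tau_n\ge\epsilon^{-2}$. The intervals $[\tau_k,e^{2\epsilon}\tau_k]$ with active $k$ therefore cover $[e^{2\epsilon}\epsilon^2,\epsilon^{-2}]$. Since $j$ is non-increasing, Lemma~\ref{lem:area} gives
\[
\sum_{k\ \mathrm{active}}\tau_kj(\tau_k)\ge\frac{2\big(h(\epsilon^{-2})-h(e^{2\epsilon}\epsilon^2)\big)}{e^{2\epsilon}-1}=\frac{C-o(1)}\epsilon .
\]
As $n\alpha\to0$, substitution in \eqref{sumactive} proves \eqref{target}.

Because $C/R>1$, \eqref{progress} shows that $v^t$ decreases geometrically until
\[
v^t\le(\epsilon\lambda_n)^{-2}=\epsilon^{10}e^{-2n\epsilon}\le\epsilon^{10}/q^2 .
\]
Lemmas~\ref{lem:se} and \ref{lem:area} now give the stated SER.

\subsection{The Input Law}
By \eqref{periods}, each $I_k$ contains a diverging number of periods, and $w_1$ is constant on it up to a factor $1+o(1)$. Reduce $x\sim\cN(0,1)$ to $[-1/2,1/2)$ and condition on $|x|\in I_k$. The phase $\lambda_kx$ modulo one then has density at most $1+o(1)$, uniformly in $k$. The remaining set $\pm I_0$ has probability at most $2\epsilon$. This proves the second statement.

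\begin{thebibliography}{99}
\bibitem{LLMP} S.~Liang, C.~Liang, J.~Ma, and L.~Ping, ``Compressed coding, AMP based decoding and analog spatial coupling,'' arXiv:2002.04808, 2020.
\bibitem{Rangan} S.~Rangan, ``Generalized approximate message passing for estimation with random linear mixing,'' in \emph{Proc. IEEE ISIT}, 2011, pp.~2168--2172.
\bibitem{LiuAMP} L.~Liu, C.~Liang, J.~Ma, and L.~Ping, ``Capacity optimality of AMP in coded systems,'' arXiv:1901.09559, 2019.
\bibitem{Clip} S.~Liang, J.~Ma, and L.~Ping, ``Clipping can improve the performance of spatially coupled sparse superposition codes,'' \emph{IEEE Commun. Lett.}, vol.~21, no.~12, pp.~2578--2581, 2017.
\bibitem{RGV} C.~Rush, A.~Greig, and R.~Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~3, pp.~1476--1500, 2017.
\bibitem{BDM} J.~Barbier, M.~Dia, and N.~Macris, ``Universal sparse superposition codes with spatial coupling and GAMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, pp.~5618--5642, 2019.
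\bibitem{RHV} C.~Rush, K.~Hsieh, and R.~Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~7, pp.~4446--4484, 2021.
\bibitem{LXH} Y.~Liu, Y.~Xu, and T.~Hou, ``The error probability of spatially coupled sparse regression codes over memoryless channels,'' arXiv:2409.05745, 2024.
\bibitem{Zhidkov} S.~V. Zhidkov, ``Orthogonal transform multiplexing with memoryless nonlinearity: a possible alternative to traditional coded-modulation schemes,'' arXiv:1703.03141, 2017.
\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp.~7761--7813, 2013.
\bibitem{ES} O.~Etesami and A.~Shokrollahi, ``Raptor codes on binary memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, 2006.
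\bibitem{KU} S.~Kudekar and R.~Urbanke, ``Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation,'' arXiv:2612.39978, 2026.
\bibitem{Yedla} A.~Yedla, P.~S. Nguyen, H.~D. Pfister, and K.~R. Narayanan, ``Universal codes for the Gaussian MAC via spatial coupling,'' in \emph{Proc. Allerton Conf.}, 2011, pp.~1801--1808.
\bibitem{CW} B.~Chen and G.~W. Wornell, ``Analog error-correcting codes based on chaotic dynamical systems,'' \emph{IEEE Trans. Commun.}, vol.~46, no.~7, 1998.
\bibitem{VC} V.~A. Vaishampayan and S.~I.~R. Costa, ``Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, 2003.
\bibitem{Bouf} P.~T. Boufounos, ``Universal rate-efficient scalar quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012; arXiv:1009.3145.
\bibitem{BoufH} P.~T. Boufounos, ``Hierarchical distributed scalar quantization,'' in \emph{Proc. SampTA}, 2011.
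\bibitem{KGR} U.~S. Kamilov, V.~K. Goyal, and S.~Rangan, ``Message-passing de-quantization with applications to compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~12, 2012.
\bibitem{Guo} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp.~2371--2385, 2011.
\bibitem{TV} N.~Tan and R.~Venkataramanan, ``Mixed regression via approximate message passing,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023; arXiv:2304.02229.
\bibitem{JM} A.~Javanmard and A.~Montanari, ``State evolution for general approximate message passing algorithms, with applications to spatial coupling,'' \emph{Inf. Inference}, vol.~2, no.~2, pp.~115--144, 2013.
\end{thebibliography}
\end{document}
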